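# Bounding Treatment Effect Risk under Active Learning: A Pointwise Covering Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are costly to label, a treatment effect estimator is trained on a small subset of a pool. Wen et al. (2025) bound the resulting subset generalization gap by four covering radii, a distributional discrepancy and a confidence term. Their proof passes through population factual and counterfactual risks, an integral probability metric and Hoeffding's inequality. We show that none of these steps is needed. One inequality between two points bounds the error at every member of the pool. Their theorem follows with the same constants, with probability one, and without the discrepancy and confidence terms. Our bound keeps the training loss that they assume to be zero, and an example shows in what sense that assumption must be read.

## 1. Introduction

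In many observational studies, covariates and treatments are on record for a large pool, while each outcome must be paid for. Active learning (AL) selects a subset $\mathcal S$ to label, and an estimator $f_{\mathcal S}$ is trained on it. The effect error of $f_{\mathcal S}$ is not observable, so the selection has to be guided by an upper bound.

Sener and Savarese (2018) gave such a bound for classification, in terms of the radius at which $\mathcal S$ covers the pool. Qin et al. (2021) brought this core-set approach to treatment effects through the risk bound of Shalit et al. (2017). Wen et al. (2025, Theorem 3.4) then introduced the counterfactual covering radius, which measures how well the labeled units of one group cover the other group.

Their argument is the only earlier proof of that theorem we know, and it has five stages. It splits a population risk into factual and counterfactual parts, covers the first, and covers the second. It then transfers a remainder between the groups by an integral probability metric (IPM), and returns to the pool by Hoeffding's inequality. However, both the gap and the radii are defined on the pool, so the population can be left out altogether.

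**Contribution.** 1). We prove the theorem from a single two-point lemma that treats factual and counterfactual predictions alike. The only tool is Jensen's inequality. 2). The resulting bound is stronger. It is deterministic, has no IPM term, allows nonzero training loss, and replaces each sum of two radii by their maximum. 3). Separately from the proof, we clarify the role of the zero training loss assumption.

## 2. Preliminaries

**Treatment effect estimation.** Covariates lie in a metric space $(\mathcal X,d)$, treatments in $\{0,1\}$, and outcomes in $\mathcal Y\subseteq\mathbb R$. Let $p^t(y|\mathbf x)$ be the density of the potential outcome $Y^t$ given $\mathbf x$. Under consistency and strong ignorability, this is also the conditional density of the observed outcome in group $t$. Write

$$
m^t(\mathbf x)=\int_{\mathcal Y}y\,p^t(y|\mathbf x)\,dy,\qquad \tau(\mathbf x)=m^1(\mathbf x)-m^0(\mathbf x).
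$$

**Definition 2.1.** An estimator $f=(f^0,f^1)$ has squared loss $l(\mathbf x,y,t)=(y-f^t(\mathbf x))^2$ and effect error

$$
\xi(\mathbf x)=\big(f^1(\mathbf x)-f^0(\mathbf x)-\tau(\mathbf x)\big)^2 .
$$

The mean of $\xi$ is the precision in estimation of heterogeneous effect (Hill, 2011).

**Active learning.** The pool is $\mathcal D=\{(\mathbf x_i,t_i)\}_{i=1}^n$, and outcomes $y_j$ are revealed on a subset $\mathcal S$. Let $\mathcal D_t$ and $\mathcal S_t$ collect the covariates of their members in group $t$. Both $\mathcal S_0$ and $\mathcal S_1$ are nonempty, as the radii below require. From now on, $l$ and $\xi$ refer to the trained estimator $f=f_{\mathcal S}$. The selection and training rules are arbitrary.

**Related work.** Appendix B describes the closest earlier arguments and what we take from each.

## 3. Bounds: A Pointwise Covering Perspective

The quantity to be bounded is the subset generalization gap

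$$
\Delta=\left|\frac1n\sum_{i=1}^n\xi(\mathbf x_i)-\hat\epsilon_{\mathcal S}\right|,\qquad
\hat\epsilon_{\mathcal S}=\frac1{|\mathcal S|}\sum_{j\in\mathcal S}l(\mathbf x_j,y_j,t_j).
$$

Here $\hat\epsilon_{\mathcal S}$ is the *observed* training loss. The *expected* loss at a point, and its largest value on $\mathcal S_t$, are

$$
\epsilon_t(\mathbf x')=\int_{\mathcal Y}l(\mathbf x',y,t)\,p^t(y|\mathbf x')\,dy,\qquad
\epsilon_{\mathcal S_t}=\max_{\mathbf x'\in\mathcal S_t}\epsilon_t(\mathbf x').
$$

We record both kinds of training loss in one number,

$$
\eta_{\mathcal S}=\max\{\hat\epsilon_{\mathcal S},\;2\epsilon_{\mathcal S_0}+2\epsilon_{\mathcal S_1}\}.
$$

Wen et al. adopt *zero training loss* as a standing assumption before their theorem. Their Appendix A.1 invokes it twice: first to delete the expected losses on $\mathcal S_0$ and $\mathcal S_1$, and then to delete the observed loss. In our notation, their assumption is therefore $\eta_{\mathcal S}=0$. The following definition and assumption are also theirs.

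**Definition 3.1.** For $t,t'\in\{0,1\}$, let

$$
\delta_{(t,t')}=\max_{\mathbf x\in\mathcal D_{t'}}\ \min_{\mathbf x'\in\mathcal S_t}d(\mathbf x,\mathbf x').
$$

This covering radius is called factual if $t'=t$ and counterfactual otherwise.

**Assumption 3.2** (Lipschitz Continuity). For all $\mathbf x,\mathbf x'\in\mathcal X$, $y\in\mathcal Y$ and $t\in\{0,1\}$,

$$
\begin{aligned}
|p^t(y|\mathbf x)-p^t(y|\mathbf x')|&\le\lambda_t\,d(\mathbf x,\mathbf x'),\\
|l(\mathbf x,y,t)-l(\mathbf x',y,t)|&\le\lambda_l\,d(\mathbf x,\mathbf x'),\\
l(\mathbf x,y,t)&\le L_l .
\end{aligned}
$$

**Theorem 3.3.** *Let $\kappa_t=2\big(\lambda_l+\frac13\lambda_tL_l^{3/2}\big)$. For every pool, labeled subset and estimator satisfying Assumption 3.2,*

$$
\Delta\le\sum_{t\in\{0,1\}}\kappa_t\max\{\delta_{(t,t)},\delta_{(t,1-t)}\}+\eta_{\mathcal S}.\tag{1}
$$

Appendices A.1 and A.2 contain the whole proof. The idea is that every pool point is close to both $\mathcal S_0$ and $\mathcal S_1$. Its own treatment only decides which distance is called factual. Moreover, $\xi$ involves conditional means and no unrevealed outcome, so no randomness remains to be controlled.

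Wen et al. also assume a function class $\mathcal H$ and a constant $\kappa>0$ such that the loss divided by $\kappa$ lies in $\mathcal H$. With $p^t(\mathbf x)$ the covariate density of group $t$, their IPM term is

$$
\kappa_{\mathcal H}=\kappa\,\sup_{h\in\mathcal H}\left|\int_{\mathcal X}h(\mathbf x)\big(p^1(\mathbf x)-p^0(\mathbf x)\big)\,d\mathbf x\right|.
$$

We need only that $\kappa_{\mathcal H}\ge0$.

**Corollary 3.4** (Theorem 3.4 of Wen et al., 2025). *Draw the pool i.i.d. and fix $\gamma\in(0,1)$. Under Assumption 3.2 and zero training loss,*

$$
\Delta\le\sum_{t\in\{0,1\}}\kappa_t\big(\delta_{(t,t)}+\delta_{(t,1-t)}\big)+2\kappa_{\mathcal H}+\sqrt{\frac{L_l^2\log\frac1\gamma}{2n}}\tag{2}
$$

*holds with probability one, and hence with probability at least $1-\gamma$.*

*Proof.* Apply (1) to each realization with $\eta_{\mathcal S}=0$. Each maximum is at most the corresponding sum, and the last two terms of (2) are nonnegative. ∎

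**Discussions.** Zero expected loss is an idealization, because an outcome with a Lebesgue density has positive variance and cannot attain it exactly. This is why Theorem 3.3 keeps $\eta_{\mathcal S}$. It gives (2) unchanged whenever $\eta_{\mathcal S}$ is at most the sum of the last two terms of (2), a condition that low-noise outcomes can meet.

Two further observations, proved in Appendices A.3 and A.4, are not needed for the results above. The first shows that the expected loss cannot be dropped from the assumption.

**Proposition 3.5.** *If zero training loss is taken to mean only $\hat\epsilon_{\mathcal S}=0$, then (2) can fail with probability greater than $\gamma$, although all the other assumptions hold.*

The second shows that, if $L_l$ bounds the squared range of the outcomes, fitting the conditional means controls the effect error at any noise level.

**Proposition 3.6.** *Let Assumption 3.2 hold, let $\mathcal Y$ lie in an interval of length $\sqrt{L_l}$, and let $f^t=m^t$ on $\mathcal S_t$ for both $t$. Then every pool point satisfies*

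$$
\xi(\mathbf x_i)\le\sum_{t\in\{0,1\}}\kappa_t\max\{\delta_{(t,t)},\delta_{(t,1-t)}\}.
$$

## 4. Conclusion

The counterfactual covering bound follows from comparing each pool point with its nearest labeled unit in each treatment group. Once the training loss is controlled at every labeled unit, the counterfactual radii account for the imbalance between the groups. No separate discrepancy term or concentration inequality is required.

## Limitation

Like the original theorem, our result concerns the pool. Extending it to the population requires a separate generalization bound. The constant $\lambda_l$ depends on the trained estimator, and the expected losses in $\eta_{\mathcal S}$ are not directly observable. We do not revisit the acquisition algorithms of Wen et al. or their guarantees.

## A. Theory

### A.1. Proof of Theorem 3.3

Let $R$ be the right-hand side of (1), and fix a pool point $\mathbf x$. For each $t$, Definition 3.1 provides a point of $\mathcal S_t$ within distance $\max\{\delta_{(t,t)},\delta_{(t,1-t)}\}$ of $\mathbf x$. Using $(a-b)^2\le2a^2+2b^2$, and then Lemma A.1 below at these two points,

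$$
\begin{aligned}
\xi(\mathbf x)&\le2\sum_{t\in\{0,1\}}\big(m^t(\mathbf x)-f^t(\mathbf x)\big)^2\\
&\le\sum_{t\in\{0,1\}}\Big(2\epsilon_{\mathcal S_t}+\kappa_t\max\{\delta_{(t,t)},\delta_{(t,1-t)}\}\Big)\le R .
\end{aligned}\tag{3}
$$

Thus $\frac1n\sum_i\xi(\mathbf x_i)$ lies in $[0,R]$. So does $\hat\epsilon_{\mathcal S}$, since $\hat\epsilon_{\mathcal S}\le\eta_{\mathcal S}$. Their distance $\Delta$ is therefore at most $R$. ∎

### A.2. Proof of Lemma A.1

**Lemma A.1.** *Under Assumption 3.2, for all $\mathbf x,\mathbf x'\in\mathcal X$ and $t\in\{0,1\}$,*

$$
\big(m^t(\mathbf x)-f^t(\mathbf x)\big)^2\le\epsilon_t(\mathbf x')+\Big(\lambda_l+\tfrac13\lambda_tL_l^{3/2}\Big)\,d(\mathbf x,\mathbf x').
$$

*Proof.* Put $r=d(\mathbf x,\mathbf x')$, $m=m^t(\mathbf x)$ and $c=f^t(\mathbf x')$. The loss difference $(y-f^t(\mathbf x))^2-(y-c)^2$ is affine in $y$ and at most $\lambda_lr$ on $\mathcal Y$. Averaging it against $p^t(y|\mathbf x)$ gives

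$$
(m-f^t(\mathbf x))^2\le(m-c)^2+\lambda_lr.\tag{4}
$$

Let $J=\mathcal Y\cap[c,\infty)$ if $m\ge c$, and $J=\mathcal Y\cap(-\infty,c]$ otherwise. Then

$$
\begin{aligned}
(m-c)^2&\le\left(\int_J|y-c|\,p^t(y|\mathbf x)\,dy\right)^2\\
&\le\int_J(y-c)^2\,p^t(y|\mathbf x)\,dy\\
&\le\int_J(y-c)^2\big(p^t(y|\mathbf x')+\lambda_tr\big)\,dy\\
&\le\epsilon_t(\mathbf x')+\lambda_tr\int_0^{\sqrt{L_l}}u^2\,du .
\end{aligned}\tag{5}
$$

The first line discards the contribution of opposite sign from $m-c=\int_{\mathcal Y}(y-c)\,p^t(y|\mathbf x)\,dy$. The second is Jensen's inequality, and the third is the Lipschitz condition on the density. The fourth holds because $J$ lies on one side of $c$ and $(y-c)^2=l(\mathbf x',y,t)\le L_l$ on $\mathcal Y$.

The last integral equals $\frac13L_l^{3/2}$. Substituting (5) into (4) proves the lemma. ∎

**Discussion.** The restriction to $J$ is what yields the constant $\frac13$. The original proof evaluates $\int_{\mathcal Y}l\,dy$ as $\frac13L_l^{3/2}$, but the condition $l\le L_l$ alone allows twice that value, attained when $\mathcal Y=[c-\sqrt{L_l},c+\sqrt{L_l}]$.

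Staying on the pool also avoids two steps of that proof that would need further justification. One applies the radii of the pool to population points. The other applies Hoeffding's inequality to the terms $\xi(\mathbf x_i)$, which need not be independent because $f_{\mathcal S}$ depends on the pool.

### A.3. Proof of Proposition 3.5

Let $\mathbf x,Y^0,Y^1$ be uniform on $[0,1]$ and let $t$ be a fair coin, all independent. Then $\tau=0$ and strong ignorability holds. Both groups occur in the pool with probability $1-2^{1-n}$. On that event, label the first unit of each group, and let $f^t$ be the constant equal to the label $U_t$ seen in group $t$.

We have $\hat\epsilon_{\mathcal S}=0$, and Assumption 3.2 holds with $\lambda_l=\lambda_0=\lambda_1=0$ and $L_l=1$. Take $\kappa=1$, and let $\mathcal H$ be the measurable functions with values in $[0,1]$. The groups have the same covariate distribution, so $\kappa_{\mathcal H}=0$.

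For $\gamma=\frac18$ and $n\ge17$, the right-hand side of (2) is $\sqrt{(\log8)/(2n)}<\frac14$. On the other hand, $\Delta=(U_1-U_0)^2$ with $U_0,U_1$ independent and uniform, and this exceeds $\frac14$ with probability $\frac14$. Hence (2) fails with probability at least $\frac14(1-2^{1-n})>\gamma$. ∎

### A.4. Proof of Proposition 3.6

Use the notation of Lemma A.1 with $\mathbf x'\in\mathcal S_t$, so that $c=m^t(\mathbf x')$. Let $z$ be the midpoint of the given interval. Both densities integrate to one, so

$$
|m-c|=\left|\int_{\mathcal Y}(y-z)\big(p^t(y|\mathbf x)-p^t(y|\mathbf x')\big)\,dy\right|\le\lambda_tr\int_{\mathcal Y}|y-z|\,dy\le\tfrac14\lambda_tL_l\,r .
$$

Also $|m-c|\le\sqrt{L_l}$, because both means lie in the interval. Multiplying the two bounds and using (4),

$$
(m-f^t(\mathbf x))^2\le\Big(\lambda_l+\tfrac14\lambda_tL_l^{3/2}\Big)r\le\tfrac12\kappa_tr .
$$

Use this in place of Lemma A.1 in (3). ∎

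## B. Related Work

**Treatment effect estimation.** Splitting the effect error into two outcome errors by $(a-b)^2\le2a^2+2b^2$ follows Shalit et al. (2017). We use this step pointwise and omit their transfer of risk through an IPM.

**Active learning.** Comparing a pool point with a nearby labeled point, through Lipschitz conditions on the loss and the label distribution, is the idea of Sener and Savarese (2018), who draw on Berlind and Urner (2015). Lemma A.1 applies it to the error in the conditional mean.

Climaco and Garcke (2023) prove a deterministic, pointwise covering bound for regression that retains the largest expected training loss, as ours does. They bound the expected prediction loss under different smoothness assumptions, and their bound has an additional term for the label noise throughout the pool.

For classification, Equilbey (2026) observes that the core-set proof uses zero conditional risk at the labeled points and that zero observed loss is insufficient. Proposition 3.5 is the counterpart for treatment effects. That paper also halves a constant by keeping only the positive differences of class probabilities, a device related to our one-sided estimate (5). Its bounds concern realized losses, so for random labels they retain either a confidence term or a term that depends on the unrevealed labels.

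**Treatment effect estimation with active learning.** Qin et al. (2021) applied core-sets to this problem. The counterfactual radii, the constants $\kappa_t$ and inequality (2) are due to Wen et al. (2025). What we add is the direct deterministic derivation, which replaces their three lemmas and concentration step with (3)–(5).
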